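\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Fam}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Which T-norms Are Conjunctions of Conditional Events?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine all the t-norms, continuous or not, which assign coherent previsions to the conjunctions of conditional events $A|H_1,\ldots,A|H_n$, with $A,H_1,\ldots,H_n$ logically independent, for every $n$ and for all values of the conditional probabilities. They are the Product t-norm and the t-norms whose odds are completely alternating. No other t-norm has this property on arbitrarily large families of bounded dimension, whatever their logical relations. Here the dimension is the largest number of members which can be jointly true or false in every combination. The Product t-norm is thus isolated, because every other solution dominates the Hamacher product. The continuous solutions other than the Product are the ordinal sums generated by Bernstein functions. They include the Dombi t-norms with parameter at least $1$, while the only Frank t-norms which are solutions are the Minimum and the Product.

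\medskip\noindent
\textbf{Keywords:} Coherence, Conditional event, Conjunction, T-norm, Logical dependence, Bernstein function.
\end{abstract}

\section{Introduction}
This paper concerns the conjunction of conditional events which Gilio and Sanfilippo defined, as a conditional random quantity, in de Finetti's setting of coherence (\cite{GS14,GS19b}; for related approaches see \cite{Kauf09,McGee89}). In \cite{GS19} they asked when this conjunction is a t-norm of its conjuncts. For two conditional events they showed that, under logical independence, every Frank t-norm $T_\lambda$ can be used. For $A|H$ and $A|K$ the coherent previsions of the conjunction lie between the Product and the Minimum, which leaves the range $\lambda\in[0,1]$. For three logically independent conditional events the Product and the Minimum are coherent, while the Lukasiewicz t-norm need not be. These results were developed in \cite{GS21}. Coherence for all the conjunctions of $n$ conditional events was characterized under logical independence in \cite{GS20}, where logical dependencies were left for future work.

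A t-norm is meant to combine any number of arguments. We therefore ask which t-norms give coherent assessments on arbitrarily large families, for all values of the conditional probabilities. Under logical independence the answer for continuous t-norms follows from \cite{GS20} and the classical theory of Archimedean copulas \cite{Kimb74}; in particular, all the Frank t-norms with $\lambda\in[0,1]$ can be used. We show that under logical dependence the answer is quite different.

Our main result (Theorem~\ref{THM:MAIN}) states that a t-norm can be used for all the families $A|H_1,\ldots,A|H_n$ if and only if it is the Product t-norm, or its odds $(1-T)/T$ are completely alternating. No continuity is assumed. The theorem also shows that a common consequent is the most permissive kind of dependence, in the following sense. Fix $d$, and suppose only that, for any $d+1$ members of a family, some combination of true and false values is impossible. Then no further t-norm can be used on arbitrarily large families of this kind. We next describe the continuous solutions explicitly (Theorem~\ref{THM:CONT}). Apart from the Product, the Archimedean ones are exactly the t-norms
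\[
T(x,y)=\frac{1}{1+\Phi\big(\Phi^{-1}(\frac{1-x}{x})+\Phi^{-1}(\frac{1-y}{y})\big)},
\]
where $\Phi$ is an unbounded Bernstein function with $\Phi(0)=0$. Finally, we examine the Frank t-norms and their ordinal sums, and we give a logical characterization of the Hamacher product.

Some of the tools have antecedents elsewhere. The functions $1/(1+\Phi)$ are known as the Laplace transforms of geometrically infinitely divisible laws (\cite{KMM84}; see \cite{RaRe91} for an analogue for maxima). We read the coherence equations as stationarity equations for a chain which overwrites coordinates, of the kind studied in \cite{BHR99,BrDi98}. The limit operator of Section~\ref{SEC:LIMIT} has the form found by Crane for exchangeable Markov processes \cite{Crane14}, and we derive it directly. The decisive observation is that associativity confines the de Finetti measure to a set which very few of these operators preserve.

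\section{Preliminary Notions and Results}
Let $\Fam=(E_1|H_1,\ldots,E_n|H_n)$ be a family of conditional events, with $H_i\neq\emptyset$, and set $[n]=\{1,\ldots,n\}$. We identify each constituent with a word $w\in\{1,0,*\}^n$, where $w_i$ is $1$, $0$, or $*$ according to whether $E_i|H_i$ is true, false, or void on it. We denote by $W$ the set of the constituents contained in $H_1\vee\cdots\vee H_n$.

\begin{definition}[\cite{GS19b}]
Let $\M=(x_S:\emptyset\neq S\subseteq[n])$ be an assessment, and set $x_\emptyset=1$. The conjunction $\C_S=\bigwedge_{i\in S}(E_i|H_i)$ is the random quantity, conditional on $\bigvee_{i\in S}H_i$ and with prevision $x_S$, given by
\begin{equation}\label{EQ:CONJ}
\C_S(w)=\begin{cases}0,&\text{if $w_i=0$ for some $i\in S$},\\
x_{\{i\in S:\,w_i=*\}},&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}
With $\M$ we associate the system, in unknowns $\lambda_w\geq0$ which are not all zero,
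\[
(\Sigma)\qquad \sum_{w\in W}\lambda_w\big(\C_S(w)-x_S\big)=0,\qquad\emptyset\neq S\subseteq[n].
\]
For a solution we set $h_i=\sum_{w:\,w_i\neq*}\lambda_w$. We use the operative characterization of coherence (\cite[Theorem~3]{BGS08}; see also \cite[Theorem~2]{GS20}) in the following form.

\begin{theorem}\label{THM:COH}
(i) If $\M$ is coherent, then $(\Sigma)$ is solvable, and the restriction of $\M$ to the conjunctions of any subfamily is coherent. (ii) Let a solution of $(\Sigma)$ be given, and set $J=\{i:h_i=0\}$. If $J=\emptyset$, or if $(x_S:\emptyset\neq S\subseteq J)$ is coherent, then $\M$ is coherent.
\end{theorem}

A t-norm is a commutative, associative, nondecreasing operation $T$ on $[0,1]$ with neutral element $1$. We also write $x\odot y=T(x,y)$, and we extend $T$ to any number of arguments by associativity. We denote by $T_M(x,y)=\min\{x,y\}$ the Minimum, by $T_P(x,y)=xy$ the Product, and by $T_H(x,y)=xy/(x+y-xy)$, with $T_H(0,0)=0$, the Hamacher product. The odds against $x$ are
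\[
o(x)=\frac{1-x}{x},\qquad o(0)=+\infty .
\]
Thus $o(T_H(x,y))=o(x)+o(y)$.

A continuous t-norm is an ordinal sum \cite{KMP00}. This means that its non-idempotent elements form disjoint open intervals $(a,b)$, the \emph{summands}, and that $T(x,y)=\min\{x,y\}$ unless $x$ and $y$ lie in the same summand. Each summand has a \emph{generator} $\psi:[0,\infty)\to[a,b]$, which is continuous and nonincreasing, is strictly decreasing as long as $\psi>a$, and satisfies
\[
\psi(0)=b,\qquad\psi(\infty)=a,\qquad T(\psi(t),\psi(t'))=\psi(t+t').
\]

A function $F$ on the subsets of a finite set $I$ is a \emph{coverage function} if
\begin{equation}\label{EQ:COV}
F(S)=\sum_{B\subseteq I:\,B\cap S\neq\emptyset}m_B,\qquad\text{with all }m_B\geq0.
\end{equation}
Equivalently, $F(S)$ is the Lebesgue measure of $\bigcup_{i\in S}L_i$ for suitable sets $L_i$, which can be taken inside any interval of length $F(I)$. Coverage functions are subadditive, and they form a closed convex cone. This cone contains $S\mapsto\sum_{i\in S}\beta_i$ for $\beta_i\geq0$, and $S\mapsto1-\prod_{i\in S}(1-s_i)$ for $s_i\in[0,1]$. By M\"obius inversion, a function with $F(\emptyset)=0$ is a coverage function if and only if
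\begin{equation}\label{EQ:MOB}
m_B=\sum_{S\subseteq B}(-1)^{|S|+1}F\big(S\cup(I\setminus B)\big)\geq0,\qquad\emptyset\neq B\subseteq I .
\end{equation}
A \emph{Bernstein function} is a function on $[0,\infty)$ of the form
\begin{equation}\label{EQ:BERN}
\Phi(t)=\Phi(0)+\beta t+\int_{(0,\infty)}(1-e^{-tu})\,\pi(du),
\end{equation}
where $\Phi(0),\beta\geq0$ and $\pi$ is a measure with $\int\min\{1,u\}\,\pi(du)<\infty$. It grows at most linearly, and it is either constant or strictly increasing. A continuous function $\Phi:[0,\infty)\to[0,\infty)$ is a Bernstein function if and only if (\cite[Chapter~4]{BCR84})
\begin{equation}\label{EQ:ALT}
\sum_{S\subseteq[k]}(-1)^{|S|+1}\,\Phi\Big(t+\sum_{i\in S}t_i\Big)\geq0\qquad\text{for all }k\geq1\text{ and }t,t_1,\ldots,t_k\geq0 .
\end{equation}

\section{Representation by T-norms for $(A|H_1)\wedge\cdots\wedge(A|H_n)$}
\begin{definition}
A t-norm $T$ is \emph{admissible} for $\Fam$ if, for every $(x_1,\ldots,x_n)\in[0,1]^n$, the assessment $x_S=T(x_i:i\in S)$ is coherent.
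\end{definition}
For such an assessment, (\ref{EQ:CONJ}) gives $\C_S=T(\C_i:i\in S)$ on every constituent. So the conjunctions are t-norms of the conditional events as random quantities, which is the representation studied in \cite{GS19}. A t-norm which is admissible for $\Fam$ is admissible for its subfamilies.

\begin{definition}
A subfamily $(E_i|H_i:i\in I)$ is \emph{free} if every word in $\{0,1\}^I$ is the restriction of some constituent. The \emph{dimension} of $\Fam$ is the largest size of a free subfamily.
\end{definition}
This is the Vapnik--Chervonenkis dimension of $W$, regarded as a class of partial concepts \cite{AHHM21}. Under logical independence it equals $n$. It is at most $d$ if there are at most $d$ distinct consequents, or if any $d+1$ antecedents are jointly incompatible.

\begin{definition}\label{DEF:OA}
A t-norm $T$ is \emph{odds-alternating} if $T(x,y)>0$ for $x,y>0$ and, for every $n$ and every $(x_1,\ldots,x_n)\in(0,1]^n$, the function $O(S)=o\big(T(x_i:i\in S)\big)$, with $O(\emptyset)=0$, is a coverage function.
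\end{definition}
By (\ref{EQ:MOB}), the last condition amounts to the inequalities
\[
\sum_{S\subseteq[k]}\frac{(-1)^{|S|+1}}{y\odot T(x_i:i\in S)}\geq0,\qquad k\geq1,\quad y,x_1,\ldots,x_k\in(0,1],
\]
where the t-norm of no arguments is $1$. Both $T_M$ and $T_H$ are odds-alternating.

\begin{theorem}\label{THM:MAIN}
For any t-norm $T$ the following conditions are equivalent.
\begin{itemize}
\item[(a)] For every $n$, $T$ is admissible for $(A|H_1,\ldots,A|H_n)$, where $A,H_1,\ldots,H_n$ are logically independent.
\item[(b)] For some $d$, $T$ is admissible for arbitrarily large families of dimension at most $d$.
\item[(c)] Either $T=T_P$, or $T$ is odds-alternating.
\end{itemize}
\end{theorem}
\begin{proof}
The families in (a) have dimension $1$, so (a) implies (b). That (b) implies (c) is proved in Section~\ref{SEC:NEC}. Here we show that (c) implies (a). In this case $W$ consists of the words in $\{1,*\}^n\cup\{0,*\}^n$ other than $(*,\ldots,*)$.

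Suppose that $x_i=0$ for some $i$. The word with $0$ in position $i$ and $*$ elsewhere gives $\C_S(w)=x_S$ for all $S$, and so it solves $(\Sigma)$ by itself. By Theorem~\ref{THM:COH} we can then delete $E_i|H_i$. Hence we may assume that all the $x_i$ are positive.

Let $T=T_P$. For each $i$, give weights $x_i$ and $1-x_i$ to the two words whose only non-void entry is $w_i=1$ and $w_i=0$, respectively. The equation for $S$ becomes $\sum_{i\in S}(x_ix_{S\setminus\{i\}}-x_S)=0$, which holds.

Let $T$ be odds-alternating, and let $m_B$ be the coefficients of $O$ in (\ref{EQ:COV}). Give weight $1$ to $(1,\ldots,1)$. For $B\neq\emptyset$, give weight $m_B$ to the word which is $0$ on $B$ and $*$ elsewhere. The equation for $S$ becomes $(1-x_S)-x_SO(S)=0$, which holds.

In both cases all the $h_i$ are positive, so the assessment is coherent. \qed
\end{proof}

\begin{corollary}\label{COR:GAP}
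If $T\neq T_P$ satisfies the conditions of Theorem~\ref{THM:MAIN}, then $T\geq T_H$.
\end{corollary}
\begin{proof}
Subadditivity gives $o(T(x,y))\leq o(x)+o(y)$ for $x,y>0$. \qed
\end{proof}

\begin{remark}
We have $T_H>T_P$ on $(0,1)^2$, so the two cases in (c) exclude each other. For $n=2$ every t-norm between $T_P$ and $T_M$ is admissible \cite{GS19}, and so the gap in Corollary~\ref{COR:GAP} is not visible with two conditional events. In the solution given above for an odds-alternating t-norm, every constituent of positive weight makes $\C_S$ true, false, or void exactly as it does the quasi conjunction. For other connections between the quasi operations and Hamacher t-norms see \cite{GS13}.
\end{remark}

\section{Conjunction under Logical Dependencies}\label{SEC:NEC}
In this section we assume condition (b) of Theorem~\ref{THM:MAIN} and we prove (c). We first represent $T$ by moments of random variables. Then we take a limit of the system $(\Sigma)$, and we show that the algebraic relations among those variables leave very little freedom to its solutions.

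We start with a reduction. In a family of dimension at most $d$, colour each tuple of indices $i_0<\cdots<i_d$ by a word in $\{0,1\}^{d+1}$ which no constituent assumes on it. By Ramsey's theorem there are a fixed word $\sigma=(\sigma_0,\ldots,\sigma_d)$ and arbitrarily large families, for which $T$ is admissible, such that
\begin{equation}\label{EQ:AVOID}
(w_{i_0},\ldots,w_{i_d})\neq\sigma\qquad\text{for all }w\in W\text{ and all }i_0<\cdots<i_d .
\end{equation}

\subsection{On the Moments of a T-norm}
The first lemma expresses the nonnegativity of the conditional constituents of \cite{GS20}. We give a short proof.

\begin{lemma}\label{LEM:LAW}
If $\M$ is coherent, there are $\{0,1\}$-valued random variables $X_1,\ldots,X_n$ with $\Ex\prod_{i\in S}X_i=x_S$ for all $S$.
\end{lemma}
\begin{proof}
Let $\mu$ be the unique signed measure on $\{0,1\}^n$ with these moments and with total mass $1$. We prove that $\mu\geq0$ by induction on $n$, the case $n=0$ being trivial. Let a word $w$ act on $\{0,1\}^n$ by overwriting with $w_i$ each coordinate for which $w_i\neq*$. The image of $\mu$ has moments $\C_S(w)$. Take a solution of $(\Sigma)$ with $\sum_w\lambda_w=1$. Then $\mu$ is the expected image of $\mu$ under a random word with law $\lambda$, and hence under $k$ independent such words applied in succession.

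With probability tending to $1$ as $k\to\infty$, all the coordinates outside $J=\{i:h_i=0\}$ are overwritten. In that case the image is the product of a point mass and the marginal of $\mu$ on $J$. This marginal is nonnegative by induction, because $J\neq[n]$. All the images have total variation at most that of $\mu$. Letting $k\to\infty$ we get $\mu\geq0$. \qed
\end{proof}

\begin{lemma}\label{LEM:P}
There are $[0,1]$-valued random variables $p_x$, $x\in(0,1)$, such that
\begin{equation}\label{EQ:MOM}
\Ex[p_{x_1}\cdots p_{x_k}]=T(x_1,\ldots,x_k)
\end{equation}
for all $x_1,\ldots,x_k\in(0,1)$, not necessarily distinct. Moreover, for $x,y\in(0,1)$ we have $x\odot y\in(0,1)$ and
\begin{equation}\label{EQ:MULT}
p_{x\odot y}=p_xp_y\quad\text{almost surely.}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{LEM:LAW} and Kolmogorov's extension theorem, there are $\{0,1\}$-valued variables $X_{x,j}$, with $x\in(0,1)$ and $j\geq1$, such that $\Ex\prod_lX_{x_l,j_l}=T(x_1,\ldots,x_k)$ whenever the pairs $(x_l,j_l)$ are distinct. We follow the usual proof of de Finetti's theorem. The averages $Y_{x,N}=N^{-1}\sum_{j\leq N}X_{x,j}$ satisfy
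\[
\Ex(Y_{x,N}-Y_{x,N'})^2=(x-x\odot x)\,|1/N-1/N'|,
\]
so they have a limit $p_x$ in $L^2$. In the expansion of $\Ex\prod_lY_{x_l,N}$ the proportion of terms with a repeated index tends to $0$. This gives (\ref{EQ:MOM}).

We have $x\odot x=\Ex p_x^2\geq x^2$. By monotonicity, $\min\{x,y\}^2\leq x\odot y\leq\min\{x,y\}$. Finally, by (\ref{EQ:MOM}) and associativity, the three expectations $\Ex p_{x\odot y}^2$, $\Ex[p_{x\odot y}p_xp_y]$ and $\Ex[p_x^2p_y^2]$ all equal $T(x,y,x,y)$. Hence $\Ex(p_{x\odot y}-p_xp_y)^2=0$. \qed
\end{proof}

We call $x\in(0,1)$ \emph{nondegenerate} if $p_x$ is not almost surely constant. In that case $x\odot x$ is nondegenerate too, and $\Cov(p_x,p_x^2)>0$.

\subsection{On the Limit of the System $(\Sigma)$}\label{SEC:LIMIT}
For a finite set $\Gamma$, let $K_\Gamma$ be the set of the pairs $v=(r,s)\in[0,1]^\Gamma\times[0,1]^\Gamma$ with $r_c+s_c\leq1$ for all $c$. We set $|v|=\sum_c(r_c+s_c)$ and, for $u\in[0,1]^\Gamma$,
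\[
(\theta_vu)_c=r_c+(1-r_c-s_c)u_c .
\]
Given $\alpha,\beta\in[0,\infty)^\Gamma$ and a measure $\Lambda$ on $K_\Gamma\setminus\{0\}$ with $\int|v|\,d\Lambda<\infty$, we define
\begin{gather*}
\delta_c(u)=\alpha_c(1-u_c)-\beta_cu_c,\qquad \eta_c=\alpha_c+\beta_c+\int(r_c+s_c)\,d\Lambda,\\
\Lop f(u)=\delta(u)\cdot\nabla f(u)+\int\big(f(\theta_vu)-f(u)\big)\,\Lambda(dv).
\end{gather*}

\begin{lemma}\label{LEM:LIMIT}
Let $D$ be a nonempty finite set of nondegenerate values, let $p=(p_x)_{x\in D}$, and let $Z\subseteq[0,1]^D$ be the support of its law. There are $\alpha,\beta,\Lambda$ as above, with $\Gamma=D$ and with the $\eta_x$ not all zero, such that:
\begin{itemize}
\item[(i)] $\Ex\,\Lop f(p)=0$ for every $f\in C^1(\mathbb{R}^D)$;
\item[(ii)] $\theta_v(Z)\subseteq Z$ for $\Lambda$-almost every $v$;
\item[(iii)] $\delta\cdot\nabla g=0$ on $Z$ for every polynomial $g$ which vanishes on $Z$;
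\item[(iv)] $\Lambda$-almost every $v$ has $r=0$ or $s=0$. If $\sigma=(1,\ldots,1)$, then $r=0$ almost everywhere; if $\sigma=(0,\ldots,0)$, then $s=0$ almost everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
We first work with $\Gamma=D\times\{0,\ldots,d\}$ and with the random vector $P$ given by $P_{(x,j)}=p_x$.

\emph{Step 1: averaging.} Take a family with $N|\Gamma|$ members which satisfies (\ref{EQ:AVOID}) and for which $T$ is admissible. Split its indices into $d+1$ consecutive segments of equal length, numbered $0,\ldots,d$. Split segment $j$ into classes $(x,j)$, $x\in D$, of size $N$. Assign probability $x$ to the members of class $(x,j)$, and assess the conjunctions by $T$. For $w\in W$, let $r_c(w)$ and $s_c(w)$ be the proportions of ones and of zeros of $w$ in class $c$, and set $v(w)=(r(w),s(w))$. Take a solution of $(\Sigma)$, scaled so that $\sum_w\lambda_w|v(w)|=1$. Then the average of the $h_i$ over any class is at most $1$.

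Let $f(u)=u_{c_1}\cdots u_{c_k}$ be a monomial. For a tuple $\mathbf{i}=(i_1,\ldots,i_k)$, with $i_l$ in class $c_l$, set
\[
\Delta_{\mathbf i}(w)=\Ex\Big[\prod_{l:\,w_{i_l}\neq*}w_{i_l}\prod_{l:\,w_{i_l}=*}P_{c_l}-\prod_lP_{c_l}\Big].
\]
The average of $\Delta_{\mathbf i}(w)$ over the $N^k$ tuples is $\Ex[f(\theta_{v(w)}P)-f(P)]$. If the $i_l$ are distinct and form the set $S$, then $\Delta_{\mathbf i}(w)=\C_S(w)-x_S$ by (\ref{EQ:CONJ}) and (\ref{EQ:MOM}), so that $\sum_w\lambda_w\Delta_{\mathbf i}(w)=0$. For any tuple, $|\Delta_{\mathbf i}(w)|$ is at most the number of $l$ with $w_{i_l}\neq*$, so that $|\sum_w\lambda_w\Delta_{\mathbf i}(w)|\leq\sum_lh_{i_l}$. When one entry $i_l$ is fixed, the proportion of tuples with a repeated entry is at most $k^2/N$. Therefore
\begin{equation}\label{EQ:ERR}
\Big|\sum_w\lambda_w\,\Ex\big[f(\theta_{v(w)}P)-f(P)\big]\Big|\leq\frac{k^3}{N}.
\end{equation}

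\emph{Step 2: the limit.} Let $K'$ be the compact set of the pairs $(t,e)$ with $t\geq0$, $e=(e^+,e^-)\in K_\Gamma$, $|e|=1$ and $te\in K_\Gamma$. Let $\nu_N$ be the probability on $K'$ to which each $w$ contributes mass $\lambda_w|v(w)|$ at the point $(|v(w)|,v(w)/|v(w)|)$. Let $\nu$ be a weak limit point of $(\nu_N)$. For $f\in C^1$, the function
\[
G_f(t,e)=\Ex\int_0^1\sum_c\big(e_c^+(1-P_c)-e_c^-P_c\big)\,\partial_cf(\theta_{\tau te}P)\,d\tau
\]
is continuous on $K'$, and $tG_f(t,e)=\Ex[f(\theta_{te}P)-f(P)]$. By (\ref{EQ:ERR}), $\int G_f\,d\nu=0$ for every polynomial $f$. This extends to all $f\in C^1$, because $|G_f|$ is bounded by the largest value of the $|\partial_cf|$ on the cube, and polynomials are dense in $C^1$ on the cube.

Set $(\alpha,\beta)=\int_{\{t=0\}}e\,d\nu$. Let $\Lambda$ be the image under $(t,e)\mapsto te$ of the measure $t^{-1}\nu$ on $\{t>0\}$. Then $\sum_c\eta_c=1$, and $\int G_f\,d\nu=\Ex\,\Lop f(P)$. This proves (i) for $P$.

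\emph{Step 3: the support.} Let $Z'$ be the support of the law of $P$. Choose a smooth function $f\geq0$ whose zero set is exactly the closed set $Z'$. Both $f$ and $\nabla f$ vanish on $Z'$, so (i) gives $\int\Ex f(\theta_vP)\,\Lambda(dv)=0$. Thus, for almost every $v$, we have $\theta_vP\in Z'$ almost surely, and by continuity $\theta_v(Z')\subseteq Z'$.

Now let $g$ be a polynomial which vanishes on $Z'$, and apply (i) to the polynomial $f=g\,(\delta\cdot\nabla g)$. The integral term vanishes by what we have just shown, and we obtain $\Ex[(\delta\cdot\nabla g)^2(P)]=0$. This proves (ii) and (iii) for $P$.

\emph{Step 4: the segments.} The polynomial $u_{(x,j)}-u_{(x,0)}$ vanishes on $Z'$, and the support of $p_x$ has at least two points. Two affine functions of one variable which agree at two points coincide. Hence, by Step 3, $\alpha_{(x,j)}$ and $\beta_{(x,j)}$ do not depend on $j$, and neither do $r_{(x,j)}$ and $s_{(x,j)}$ for almost every $v$. We can therefore drop the index $j$, which gives (i)--(iii) for $p$, with the $\eta_x$ not all zero.

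By (\ref{EQ:AVOID}), for each $w$ there is a segment $j$ in which $w$ never takes the value $\sigma_j$. So $v(w)$ satisfies
\[
\prod_{j:\,\sigma_j=1}\Big(\sum_xr_{(x,j)}\Big)\prod_{j:\,\sigma_j=0}\Big(\sum_xs_{(x,j)}\Big)=0 .
\]
This is a closed condition, and so it holds $\Lambda$-almost everywhere. Since the sums do not depend on $j$, we get (iv). \qed
\end{proof}

\subsection{On the Odds of a T-norm}
We call a nonempty finite set $D_0\subseteq(0,1)$ \emph{regular} if all the elements of
\[
D_1=D_0\cup\{x\odot y:x,y\in D_0\}
\]
are nondegenerate. Nonempty subsets of regular sets are regular. Given a regular set, we apply Lemma~\ref{LEM:LIMIT} to $D=D_1\cup\{z\odot z:z\in D_1\}$. By (\ref{EQ:MULT}), whenever $x$, $y$ and $x\odot y$ belong to $D$,
\begin{equation}\label{EQ:VARIETY}
u_{x\odot y}=u_xu_y\qquad\text{for all }u\in Z.
\end{equation}

\begin{lemma}\label{LEM:RIGID}
For a regular set $D_0$ the following properties hold.
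\begin{itemize}
\item[(i)] $\eta_x>0$ for every $x\in D_0$.
\item[(ii)] For every $x\in D_1$ we have $\alpha_x=0$, and $r_x\in\{0,1\}$ for almost every $v$.
\item[(iii)] For almost every $v$, if $x,y\in D_0$, $r_x=1$ and $r_y=0$, then $x\odot y=y$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $J=\{x\in D:\eta_x=0\}$. Suppose that $x,y\in J$ and $z=x\odot y\in D$. By (\ref{EQ:VARIETY}) and Lemma~\ref{LEM:LIMIT}(ii)--(iii), we have $(\theta_vu)_z=u_z$ and $\delta_z(u)=0$ on $Z$, for almost every $v$. Since $u_z$ takes at least two values on $Z$, it follows that $z\in J$. As $J\neq D$, some $y\in D_0$ is not in $J$.

For $z\notin J$ and $x\in J$ we have
\[
\Lop u_z=a_z-\eta_zu_z,\qquad\Lop(u_zu_x)=(a_z-\eta_zu_z)u_x,
\]
where $a_z=\alpha_z+\int r_z\,d\Lambda$. Taking expectations gives $\Cov(p_z,p_x)=0$. So two values whose variables are correlated are both in $J$ or both outside $J$. In particular, this applies to $x$ and $x\odot x$, for any $x\in D_0$.

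Suppose that some $x\in D_0$ is in $J$. Then $p_x$ and $p_x^2$ are uncorrelated with $p_y$ and $p_y^2$. Hence
\[
\Cov(p_{x\odot y},p_x)=y\Var p_x>0,\qquad\Cov(p_{x\odot y},p_y)=x\Var p_y>0 .
\]
So $x\odot y$ is both in $J$ and outside $J$, a contradiction.

(ii) By Lemma~\ref{LEM:LIMIT}(iv), we need only examine the $v$ with $s=0$. Let $Z_x$ be the support of $p_x$, which is a projection of $Z$.

Suppose that $Z_x=\{\xi_0,\xi_1\}$. Lemma~\ref{LEM:LIMIT}(iii), with $g=(u_x-\xi_0)(u_x-\xi_1)$, shows that $\alpha_x(1-\xi)-\beta_x\xi$ vanishes at two points. So $\alpha_x=0$. If $0<r_x<1$, the map $\xi\mapsto r_x+(1-r_x)\xi$ is strictly increasing and has only one fixed point. It cannot map a two-point set into itself.

Suppose now that $Z_x$ has at least three points, and set $z=x\odot x$. By (\ref{EQ:VARIETY}) and Lemma~\ref{LEM:LIMIT}(ii)--(iii), for all $\xi\in Z_x$,
\begin{align*}
\alpha_z(1-\xi^2)-\beta_z\xi^2&=2\xi\big(\alpha_x(1-\xi)-\beta_x\xi\big),\\
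r_z+(1-r_z)\xi^2&=\big(r_x+(1-r_x)\xi\big)^2 .
\end{align*}
These equations have degree at most $2$, so they are identities in $\xi$. The coefficients of $\xi$ give $\alpha_x=0$ and $r_x(1-r_x)=0$.

(iii) Here $s=0$. With $z=x\odot y$, formula (\ref{EQ:VARIETY}) at the point $\theta_vp$ reads $r_z+(1-r_z)p_z=p_y$. By (ii) we have $r_z\in\{0,1\}$, and $r_z=1$ is impossible because $p_y$ is not constant. So $p_z=p_y$, and taking expectations we get $z=y$. \qed
\end{proof}

\begin{lemma}\label{LEM:COV}
If $D_0$ is regular and $x_1,\ldots,x_n\in D_0$, then $O(S)=o\big(T(x_i:i\in S)\big)$ is a coverage function.
\end{lemma}
\begin{proof}
We argue by induction on $|D_0|$. Call a proper subset $U$ of $D_0$ a \emph{cut} if $x\odot y=y$ for all $x\in U$ and $y\in D_0\setminus U$. The empty set is a cut. The equality $x\odot y=y$ implies $x\geq y$, so the cuts are upper sets and form a chain. Let $U$ be the largest cut.

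By Lemma~\ref{LEM:RIGID}, for almost every $v$ with $s=0$, the set $R(v)=\{x\in D_0:r_x=1\}$ is either equal to $D_0$ or contained in $U$. Let $\rho=\Lambda\{v:R(v)=D_0\}$, which is finite. For $y\in D_0\setminus U$ we have $\int r_y\,d\Lambda=\rho$ and $\alpha_y=0$. So $\Ex\,\Lop u_y(p)=0$ reads $\rho=\eta_yy$. Hence $\rho>0$, and we can define the coverage function
\begin{equation}\label{EQ:F}
F(S)=\frac1\rho\Big[\sum_{i\in S}\beta_{x_i}+\int\Big(1-\prod_{i\in S}(1-s_{x_i})\Big)\,d\Lambda\Big].
\end{equation}

Set $I=\{i:x_i\in U\}$ and $x_S=T(x_i:i\in S)$. We apply Lemma~\ref{LEM:LIMIT}(i) to $f(u)=\prod_{i\in S}u_{x_i}$, and we split $\Ex\,\Lop f(p)$ into three parts.
\begin{itemize}
\item The term $\delta\cdot\nabla f$ and the $v$ with $r=0$ contribute $-\rho F(S)x_S$.
\item The $v$ with $R(v)=D_0$ contribute $\rho(1-x_S)$.
\item The remaining $v$ replace by $1$ some of the factors $p_x$ with $x\in U$, so their contribution is nonnegative. It is zero if $S\not\subseteq I$, because $p_xp_y=p_y$ for $x\in U$ and $y\in D_0\setminus U$.
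\end{itemize}
Therefore
\begin{equation}\label{EQ:OF}
O(S)\leq F(S)\ \text{ for all }S,\qquad O(S)=F(S)\ \text{ if }S\not\subseteq I .
\end{equation}
If $I=\emptyset$, then $O=F$; this covers the case $|D_0|=1$. If $I=[n]$, we apply the induction hypothesis to $U$. Otherwise we set
\[
O_1(S)=\begin{cases}O(S),&S\subseteq I,\\F(I),&S\not\subseteq I,\end{cases}\qquad O_2(S)=F(S\cup I)-F(I).
\]
For $S\not\subseteq I$ we have $O(S)=O(S\cup I)=F(S\cup I)$, because $U$ is a cut. So $O=O_1+O_2$.

The function $O_2$ is a coverage function: it is obtained from $F$ by keeping only the coefficients $m_B$ with $B\cap I=\emptyset$. By induction, the restriction of $O$ to the subsets of $I$ is a coverage function, with coefficients $m'_B$, $\emptyset\neq B\subseteq I$. Put $I'=[n]\setminus I$. Give the coefficient $m'_B$ to $B\cup I'$, and the coefficient $F(I)-O(I)\geq0$ to $I'$. This represents $O_1$ in the form (\ref{EQ:COV}). Hence $O$ is a coverage function. \qed
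\end{proof}

\noindent\emph{Proof that (b) implies (c) in Theorem~\ref{THM:MAIN}.}
If no value is nondegenerate, then $p_x=x$ for all $x$, and (\ref{EQ:MOM}) gives $T=T_P$.

Otherwise, let $x$ be any nondegenerate value. The set $\{x\}$ is regular. By Lemma~\ref{LEM:COV} and subadditivity,
\[
\Ex p_x^k\geq\frac{1}{1+k\,o(x)}\qquad\text{for all }k .
\]
So $p_x$ is not almost surely bounded by any constant smaller than $1$. If some $y\in(0,1)$ were degenerate, then $p_{x\odot y}=yp_x$ would be nonconstant and bounded by $y<1$. This contradicts the same conclusion for the nondegenerate value $x\odot y$.

Hence all the values in $(0,1)$ are nondegenerate, and every nonempty finite subset of $(0,1)$ is regular. Arguments equal to $1$ do not affect $O$, and $T$ is positive on $(0,1]^2$ by Lemma~\ref{LEM:P}. By Lemma~\ref{LEM:COV}, $T$ is odds-alternating. \qed

\section{Further Results on T-norms}
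\subsection{On Continuous T-norms}
\begin{theorem}\label{THM:CONT}
A continuous t-norm is odds-alternating if and only if the generator of each of its summands has the form $\psi=1/(1+\Phi)$, where $\Phi$ is a Bernstein function. Every nonconstant Bernstein function occurs in this way, on the summand $(a,b)$ given by $o(b)=\Phi(0)$ and $o(a)=\Phi(\infty)$.
\end{theorem}
\begin{proof}
Let $T$ be odds-alternating. Then $\psi>0$, because $\psi(t)$ is the t-norm of $k$ copies of $\psi(t/k)$, which is positive for large $k$. So $\Phi=o\circ\psi$ is finite and continuous. Apply (\ref{EQ:MOB}) to the values $\psi(t_1),\ldots,\psi(t_k),\psi(t)$, with $B=[k]$. This gives (\ref{EQ:ALT}), so $\Phi$ is a Bernstein function.

Conversely, suppose that all the generators have the stated form. Then $T$ is positive on $(0,1]^2$. Given $x_1,\ldots,x_n\in(0,1]$, put two indices in the same block if their values are equal or lie in the same summand. If a block has the idempotent value $b$, set $L_i=[0,o(b))$ for its indices. If it lies in a summand $(a,b)$, write $x_i=\psi(t_i)$. By (\ref{EQ:BERN}), the function $S\mapsto\Phi(\sum_{i\in S}t_i)-\Phi(0)$ is a coverage function on the block, bounded by $o(a)-o(b)$. Represent it by sets $L_i'\subseteq[o(b),o(a))$, and put $L_i=[0,o(b))\cup L_i'$.

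For nonempty $S\subseteq[n]$, the value $T(x_i:i\in S)$ depends only on the indices of $S$ in the block with the smallest values which $S$ meets. The same is true of $\bigcup_{i\in S}L_i$. Hence the Lebesgue measure of this union is $O(S)$, and $T$ is odds-alternating.

The last statement holds because a nonconstant Bernstein function is continuous and strictly increasing, so that $1/(1+\Phi)$ is a generator. \qed
\end{proof}

\begin{example}\label{EX:FAM}
We apply Theorems~\ref{THM:MAIN} and \ref{THM:CONT} to some standard families \cite{KMP00}, with finite parameters.
\begin{itemize}
\item The Dombi t-norm with parameter $\gamma>0$ has $\Phi(t)=t^{1/\gamma}$. It satisfies the conditions of Theorem~\ref{THM:MAIN} if and only if $\gamma\geq1$. The value $\gamma=1$ gives $T_H$.
\item The Schweizer--Sklar (Clayton) t-norm $(x^{-\gamma}+y^{-\gamma}-1)^{-1/\gamma}$, $\gamma>0$, has $\Phi(t)=(1+t)^{1/\gamma}-1$. Again the condition is $\gamma\geq1$.
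\item For the Acz\'el--Alsina t-norms, and for the Hamacher t-norms with positive parameter, $1/\psi$ grows faster than linearly. So they are all excluded, except for $T_P$. Every nilpotent t-norm is excluded too.
\end{itemize}
\end{example}

\begin{example}
There are discontinuous solutions. For $x,y\in(0,1]$ write $o(x)=k+s$ and $o(y)=k'+s'$, with $k,k'$ integers and $s,s'\in[0,1)$. Define $T$ by
\[
o(T(x,y))=k+k'+1-(1-s)(1-s'),\qquad T(x,0)=T(0,x)=0 .
\]
This is a t-norm, since it is a lexicographic product of two strictly ordered monoids (a construction of the kind used in \cite{Hajek02}). The function $O(S)=\sum_{i\in S}k_i+1-\prod_{i\in S}(1-s_i)$ is a coverage function, so $T$ is odds-alternating. However, $T(\frac12,\frac12)=\frac13$, while $T(x,x)\to\frac12$ as $x\downarrow\frac12$.
\end{example}

\subsection{On Frank T-norms}
The Frank t-norm $T_\lambda$, for $\lambda\in(0,\infty)\setminus\{1\}$, has generator $\psi_\lambda(t)=\log_\lambda(1+(\lambda-1)e^{-t})$. Moreover $T_0=T_M$, $T_1=T_P$ with $\psi_1(t)=e^{-t}$, and $T_\infty$ is the Lukasiewicz t-norm. By Frank's theorem \cite{Frank79}, the ordinal sums of these t-norms are exactly the continuous t-norms for which $x+y-T(x,y)$ is a t-conorm.

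\begin{theorem}
The only Frank t-norms which satisfy the conditions of Theorem~\ref{THM:MAIN} are $T_M$ and $T_P$. An ordinal sum of Frank t-norms, other than $T_P$, satisfies them if and only if each summand $(a,b)$, with its parameter $\lambda\in(0,\infty]$, is such that
\[
a>0\qquad\text{and}\qquad\lambda\leq\exp\Big(-\frac{2(b-a)}{a}\Big).
\]
\end{theorem}
\begin{proof}
We apply Theorem~\ref{THM:CONT}. For $\lambda=\infty$ the generator is eventually constant, which is excluded. For finite $\lambda$ it is $\psi=a+(b-a)\psi_\lambda$. If $a=0$, then $1/\psi$ grows exponentially, which is excluded as well. This proves the first statement.

Let $a>0$. For large $t$ we can write
\[
\psi(t)=a+\sum_{k\geq1}u_ke^{-kt},\qquad\frac1{\psi(t)}=\frac1a-\sum_{k\geq1}f_ke^{-kt},
\]
where $u_1>0$ and $f_2=(au_2-u_1^2)/a^3$. If $\Phi=1/\psi-1$ is a Bernstein function, then $\Phi(\infty)-\Phi(t)$ is the Laplace transform of the measure $\pi$ in (\ref{EQ:BERN}). By uniqueness of Laplace transforms, $f_2\geq0$. For $\lambda\geq1$ this fails, because $u_2\leq0$. For $\lambda<1$ we have $u_k=c(1-\lambda)^k/k$, with $c=(b-a)/\log(1/\lambda)$. Then $f_2\geq0$ means $a\geq2c$, which is the stated inequality.

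Conversely, if $a\geq2c$, the positive sequence $a,u_1,u_2,\ldots$ is log-convex. By Kaluza's theorem \cite{Kaluza28}, the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the first. So all the $f_k$ are nonnegative. Multiplying the two series gives $f_k\leq u_k/a^2$. Hence the expansion of $1/\psi$ holds for all $t\geq0$, and $\Phi$ has the form (\ref{EQ:BERN}). \qed
\end{proof}

\subsection{On the Product T-norm and the Hamacher Product}
Stronger logical relations single out two of the solutions.

\begin{theorem}\label{THM:HAM}
Let $d\geq1$.
\begin{itemize}
\item[(i)] A t-norm is admissible for arbitrarily large families in which every constituent makes at most $d$ members true if and only if it is $T_P$.
\item[(ii)] A t-norm is admissible for arbitrarily large families in which every constituent makes at most $d$ members false if and only if it is $T_P$ or $T_H$.
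\end{itemize}
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{THM:MAIN}, the solutions for $T_P$ use only words with one non-void entry. Those for $T_H$, whose function $O$ is additive, use only $(1,\ldots,1)$ and words with one non-void entry. The families with exactly these constituents show that the listed t-norms occur.

Conversely, let $T\neq T_P$. Condition (\ref{EQ:AVOID}) holds with $\sigma=(1,\ldots,1)$ in case (i), and with $\sigma=(0,\ldots,0)$ in case (ii). So Section~\ref{SEC:NEC} applies. For $x,y\in(0,1)$, consider the proof of Lemma~\ref{LEM:COV} with $D_0=\{x,y\}$, $x_1=x$ and $x_2=y$.

In case (i), Lemma~\ref{LEM:LIMIT}(iv) gives $\rho=0$, a contradiction. In case (ii) it gives $s=0$ almost everywhere, so the function $F$ in (\ref{EQ:F}) is additive. If the largest cut were nonempty, say $U=\{x\}$, then (\ref{EQ:OF}) would give
\[
F(\{1,2\})=O(\{1,2\})=O(\{2\})=F(\{2\}),
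\]
and hence $o(x)\leq F(\{1\})=0$, which is false. So $U=\emptyset$ and $O=F$. Thus $o(x\odot y)=o(x)+o(y)$, that is $T=T_H$. \qed
\end{proof}

\subsection{On the Case of Unbounded Dimension}
For comparison, we record what happens without a bound on the dimension. The result is essentially Kimberling's criterion \cite{Kimb74}, combined with \cite{GS20}.

\begin{proposition}\label{PROP:FREE}
For a continuous t-norm $T$ the following conditions are equivalent: (a) $T$ is admissible for arbitrarily large families; (b) $T$ is admissible for every free family; (c) the generator of each summand of $T$ is completely monotone.
\end{proposition}
\begin{proof}
Clearly (b) implies (a). Assume (a), and apply Lemma~\ref{LEM:LAW} to the values $\psi(t_1),\ldots,\psi(t_k),\psi(t)$. The sum $\sum_{S\subseteq[k]}(-1)^{|S|}\psi(t+\sum_{i\in S}t_i)$ is the probability that $X_1=\cdots=X_k=0$ and $X_{k+1}=1$. So it is nonnegative, and (c) follows (\cite[Chapter~4]{BCR84}).

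Assume (c). By Bernstein's theorem, on each summand $\psi(t)=a+(b-a)\Ex e^{-tV}$ for a positive random variable $V$. We use the frailty construction of \cite{MaOl88}. Take these variables $V$, a uniform variable $\omega$ on $[0,1]$ and standard exponential variables $e_1,\ldots,e_n$, all independent. If $x_i$ is idempotent, let $X_i$ be the indicator of $\omega\leq x_i$. If $x_i=\psi(t_i)\in(a,b)$, let $X_i$ be the indicator of the event that $\omega\leq a$, or $a<\omega\leq b$ and $e_i>t_iV$. Then $\Ex\prod_{i\in S}X_i=T(x_i:i\in S)$. In a free family the law of $(X_1,\ldots,X_n)$ is a solution of $(\Sigma)$ with all $h_i=1$. This gives (b). \qed
\end{proof}

\section{Conclusions}
We have classified the t-norms which represent the conjunction of arbitrarily many conditional events, for all values of their probabilities, when the consequent is common or, more generally, when the dimension of the families is bounded. There are two kinds of solutions. One is the Product t-norm, which can be realized with incompatible antecedents. The other consists of the odds-alternating t-norms, which lie between the Hamacher product and the Minimum and whose continuous members are described by Bernstein functions. Among the Frank t-norms only the Product and the Minimum remain, although by Proposition~\ref{PROP:FREE} the whole range $\lambda\in[0,1]$ is available under logical independence.

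For any other t-norm and any $d$, Theorem~\ref{THM:MAIN} gives a size beyond which every family of dimension at most $d$ has an incoherent assessment generated by that t-norm. The proof uses compactness and does not provide an explicit bound for this size. We have also not treated the weaker requirement that the assessment be coherent only for those values $x_1,\ldots,x_n$ which the logical relations allow.

\end{document}
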